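# Length of the Descent Between the Faces of Two Convex Polyhedra: A Hirsch-Type Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance between two disjoint, bounded convex polyhedra with $m$ and $n$ faces can be sought by descent on the $mn$ pairs of faces, replacing one face at a time by a neighbour. We ask how long such a descent has to be. If both initial faces are front faces with respect to a separating direction, then in every dimension some strict descent reaches the global minimum without returning to any face. It has at most $m+n-4$ steps, and $m+n-8$ can be necessary. From any reciprocally visible pair, $m+n+\min(m,n)-4$ steps suffice, at most two of which leave the distance unchanged. From such a pair, a randomized local algorithm that descends a visibility-restricted distance finds the exact solution in at most $9(m+n)$ expected steps. In contrast, steepest descent and the algorithm QLDPA can take quadratically many steps in $R^3$.

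**Key words:** Distance between convex polyhedra, Hirsch bound, Line shelling, Local descent, Randomized pivot rule

## 1. Introduction

When two bodies move, their nearest faces at one instant are a natural starting point for finding the nearest faces at the next. Local methods exploit this by walking over the two boundaries, and their cost depends on the length of the walk.

Let $\mathcal P$ and $\mathcal Q$ be disjoint, bounded convex polyhedra with nonempty interiors in $R^\nu$, $\nu\ge2$. A *face* will always mean a face of dimension $\nu-1$. The sets of faces $F(\mathcal P)$ and $F(\mathcal Q)$ have $m$ and $n$ elements, and

$$d(\mathcal P,\mathcal Q)=\min_{A\in F(\mathcal P),\ B\in F(\mathcal Q)}d(A,B).\tag{1}$$

A pair $(A,B)$ attaining (1) is *optimal*. Two different faces of a polyhedron are *neighbours* if they intersect. A *step* replaces one face of a pair by a neighbour, and is accordingly a $\mathcal P$-step or a $\mathcal Q$-step. A *descent* is a sequence of steps along which $d(A,B)$ never increases. It is *strict* if every step lowers $d(A,B)$, and *non-revisiting* if it never returns to a face that it has left.

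We consider three questions about a given initial pair.

1. How long is the shortest descent to an optimal pair?
2. Can a local algorithm match this length up to a constant factor?
3. Do the usual descent rules match it?

The related work falls into three groups.

### 1.1. LOCAL ALGORITHMS

The algorithms of Lin and Canny (1991) and Mirtich (1998) walk on pairs of features. The quasilocal descent-projection algorithm (QLDPA) of Llanas et al. (2003) walks on pairs of faces.

Llanas et al. show that (1) can have false local minima, but not at *reciprocally visible* pairs. They also exhibit reciprocally visible pairs from which every improving step destroys this property. At such pairs QLDPA resorts to alternating projections.

Termination of the descent is proved by observing that no pair is repeated, which gives a quadratic bound. Experiments suggest linear or better behaviour. We know of no published subquadratic bound even for the shortest descent.

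### 1.2. ALGORITHMS THAT DO NOT DESCEND FROM A GIVEN PAIR

In $R^3$, the distance can be computed in linear time (Dobkin and Kirkpatrick, 1985), and intersection can be detected in sublinear expected time (Chazelle et al., 2005). For a function on $mn$ states without false local minima, starting from the best of $\sqrt{mn}$ random states leaves a strict descent of expected length $O(\sqrt{mn})$ (Aldous, 1983). None of these results bounds the descent from a prescribed pair.

### 1.3. MONOTONE PATHS

In linear programming, Question 1 is the monotone Hirsch problem. There the conjectured bound is false (Todd, 1980), even without monotonicity (Santos, 2012).

For unique sink orientations of an $m\times n$ grid, the sink can be found with linearly many queries (Gärtner et al., 2008; Sun et al., 2017). In that model any two rows are adjacent, as are any two columns. In our problem, moving one face to its best position may itself take linearly many steps.

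In this paper we prove linear bounds for Questions 1 and 2, for reciprocally visible initial pairs and with constants independent of the dimension. For initial pairs of front faces, defined in Section 2, we obtain a non-revisiting descent and a bound that is sharp to within four steps. The answer to Question 3 is negative. Throughout we count steps, not arithmetic operations.

Section 2 constructs the short descents, Section 3 presents and analyses the algorithm, Section 4 contains the worst-case examples, and Section 5 states what remains open.

## 2. Short descents between the faces of two convex polyhedra

For a face $F$, let $n_F$ be its outward unit normal, and let $\ell_F$ be the affine function with gradient $n_F$ that vanishes on $F$. The projection onto a closed convex set $C$ is denoted by $\pi_C$. For $a\in C$,

$$a=\pi_C(b)\iff (x-a)\cdot(b-a)\le0\quad\text{for all }x\in C.\tag{2}$$

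We use the following definitions. The first two are those of Llanas et al. (2003).

- A face $F$ is *visible from* $x$ if $\ell_F(x)\ge0$.
- The pair $(A,B)$ is *reciprocally visible*, written $(A,B)\in RV$, if it has a nearest pair of points $a\in A$, $b\in B$ such that $A$ is visible from $b$ and $B$ from $a$.
- A *separating direction* is a vector $e$, parallel to no face, with $e\cdot(y-x)>0$ for all $x\in\mathcal P$ and $y\in\mathcal Q$. One exists, since the vectors satisfying the inequality form a nonempty open set.
- Given $e$, a face $A$ of $\mathcal P$ is a *front face* if $n_A\cdot e>0$, and a face $B$ of $\mathcal Q$ is a *front face* if $n_B\cdot e<0$. The others are *back faces*. Being bounded, each polyhedron has a back face.

Fix $e$. For $F\in F(\mathcal P)$ and any point $x$, put

$$t_F(x)=-\frac{\ell_F(x)}{n_F\cdot e},\qquad\text{so that}\qquad \ell_F(x+te)=(t-t_F(x))\,n_F\cdot e.\tag{3}$$

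For faces of $\mathcal Q$ we replace $e$ by $-e$. Every statement about $\mathcal P$ then has a symmetric version for $\mathcal Q$.

The numbers $t_F(x)$ record where the line through $x$ in direction $e$ crosses the hyperplanes of the faces. This order underlies the line shellings of Bruggesser and Mani (1971) and the acyclicity theorem of Edelsbrunner (1990). We shall show that a descent can respect such an order on both polyhedra at once.

The first lemma is Lemma 2 of Llanas et al. (2003).

LEMMA 1. *If $|y-x|<|b-a|$, then $(x-a)\cdot(b-a)>0$ or $(y-b)\cdot(a-b)>0$.*

*Proof.* The sum of the two quantities is $|b-a|^2-(y-x)\cdot(b-a)>0$. □

The next lemma allows us to steer an improving step.

LEMMA 2. *Let $A\in F(\mathcal P)$, $b\in\mathcal Q$, $a=\pi_A(b)$ and $w=b-a$. Suppose that $a\ne\pi_{\mathcal P}(b)$. If $\ell_A(z)=0$ and $(z-a)\cdot w>0$, then $A$ has a neighbour $A'$ such that*

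$$d(b,A')<|w|\qquad\text{and}\qquad\ell_{A'}(z)>0.$$

*Proof.* Let $T$ be the set of points $y$ with $\ell_F(y)\le0$ for all faces $F$ of $\mathcal P$ containing $a$. If $y\in T$, then $a+t(y-a)\in\mathcal P$ for small $t>0$.

We have $z\notin T$. Otherwise $a+t(z-a)$ would belong to $A$ for small $t>0$, contradicting (2) for $a=\pi_A(b)$.

Since $a\ne\pi_{\mathcal P}(b)$, there is $x\in\mathcal P\subset T$ with $(x-a)\cdot w>0$. Let $y$ be the last point of $T$ on the segment from $x$ to $z$. Some face $A'$ containing $a$ satisfies

$$\ell_{A'}(y)=0<\ell_{A'}(z).$$

Also $(y-a)\cdot w>0$, because this inequality holds at both ends of the segment. For small $t>0$, the point $a+t(y-a)$ therefore lies in $A'$ and is nearer to $b$ than $a$ is. In particular $A'\neq A$. □

LEMMA 3. *Let $A\in F(\mathcal P)$, $b\in\mathcal Q$, $a=\pi_A(b)$ and $w=b-a$.*

(a) *Suppose that $A$ is a front face, $x\in\mathcal P$ and $(x-a)\cdot w>0$. Then $A$ has a front neighbour $A'$ with $d(b,A')<|w|$ and $t_{A'}(x)<t_A(x)$.*

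(b) *Suppose that $A$ is a back face visible from a point $x$, that $(x-a)\cdot w>0$, and that $a\ne\pi_{\mathcal P}(b)$. Then $A$ has a neighbour $A'$ with $d(b,A')<|w|$ which is either a front face, or a back face visible from $x$ with $t_{A'}(x)>t_A(x)$.*

(c) *If $a=\pi_{\mathcal P}(b)$, then $a$ belongs to a front face.*

*Proof.* In both (a) and (b) we have $t_A(x)\ge0$ and $a\ne\pi_{\mathcal P}(b)$. Put $z=x+t_A(x)e$. Then $\ell_A(z)=0$, and $(z-a)\cdot w>0$ because $e\cdot w>0$. Lemma 2 and (3) give a neighbour $A'$ with $d(b,A')<|w|$ and

$$0<\ell_{A'}(z)=\ell_{A'}(x)+t_A(x)\,n_{A'}\cdot e=(t_A(x)-t_{A'}(x))\,n_{A'}\cdot e.\tag{4}$$

In case (a), $\ell_{A'}(x)\le0$. Hence (4) gives first $n_{A'}\cdot e>0$ and then $t_{A'}(x)<t_A(x)$.

In case (b), if $A'$ is a back face, (4) gives $t_{A'}(x)>t_A(x)$ and $\ell_{A'}(x)>0$.

In case (c), if every face containing $a$ were a back face, then $a+te\in\mathcal P$ for small $t>0$. Since $e\cdot w>0$, this contradicts (2). □

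COROLLARY 1. *If $A$ is a front face and no $\mathcal P$-step lowers $d(A,B)$, then $d(A,B)=d(\mathcal P,B)$.*

*Proof.* Let $(a,b)$ be a nearest pair of points of $A$ and $B$. Suppose that $x\in\mathcal P$ and $y\in B$ satisfy $|y-x|<|b-a|$. By (2), $(y-b)\cdot(a-b)\le0$. Lemma 1 gives $(x-a)\cdot(b-a)>0$, and Lemma 3(a) then gives an improving $\mathcal P$-step. □

We can now prove the **Hirsch-type bound**.

THEOREM 1. *Let $\mathcal P$ and $\mathcal Q$ have $p$ and $q$ front faces with respect to a separating direction. From every pair of front faces there is a strict, non-revisiting descent to an optimal pair that uses only front faces. It has at most $p+q-2\le m+n-4$ steps.*

*Proof.* Fix a nearest pair of points $a^*\in\mathcal P$, $b^*\in\mathcal Q$. Let $(A,B)$ be a pair of front faces that is not optimal, with nearest points $a$ and $b$. By Lemma 1, one of the following cases occurs.

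- $(a^*-a)\cdot(b-a)>0$. Lemma 3(a) replaces $A$ by a front neighbour, lowering both $d(A,B)$ and $t_A(a^*)$.
- $(b^*-b)\cdot(a-b)>0$. Symmetrically, we replace $B$ by a front neighbour, lowering both $d(A,B)$ and $t_B(b^*)$.

Repeat this until the pair is optimal. The number $t_A(a^*)$ depends only on $A$ and decreases whenever $A$ changes. The same holds for $t_B(b^*)$ and $B$. Thus no face is revisited, and there are at most $(p-1)+(q-1)$ steps. □

In particular, a local minimum at a pair of front faces is global, whether or not the pair is reciprocally visible.

A reciprocally visible pair may contain back faces. The following theorem shows how to leave them without being caught in a false local minimum.

THEOREM 2. *From every pair $(A_0,B_0)\in RV$ there is a descent to an optimal pair with at most $m+n+\min(m,n)-4$ steps, all but at most two of which lower the distance. If $A_0$ or $B_0$ is a front face for some separating direction, this descent can be chosen non-revisiting, with at most $m+n-3$ steps.*

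*Proof.* Fix a separating direction, and let $p$ and $q$ be as in Theorem 1. Take $a_0\in A_0$ and $b_0\in B_0$ as in the definition of $RV$. For the current pair $(A,B)$, let $(a,b)$ be a nearest pair of points and put $w=b-a$. The descent has three stages.

*Stage 1 (while $A$ is a back face).* We keep $B=B_0$, and we keep $A$ visible from $b_0$. Since $b=\pi_{B_0}(a)$, (2) gives

$$(b_0-a)\cdot w=(b_0-b)\cdot w+|w|^2>0.$$

If $a\ne\pi_{\mathcal P}(b)$, apply Lemma 3(b) with $x=b_0$. Otherwise, by Lemma 3(c), move to a front face containing $a$. This last step does not increase the distance, and it ends the stage.

Along the back faces visited, $t_A(b_0)$ increases strictly. Hence the stage has at most $m-p$ steps.

*Stage 2 (while $B$ is a back face).* We keep $A$ a front face, and we keep $B$ visible from $a_0$. There are two possibilities.

- If $(a_0-a)\cdot w>0$, apply Lemma 3(a) with $x=a_0$. This $\mathcal P$-step lowers the distance and $t_A(a_0)$.
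- Otherwise $(a_0-b)\cdot(a-b)=|w|^2-(a_0-a)\cdot w>0$. If $b\ne\pi_{\mathcal Q}(a)$, apply Lemma 3(b) to $\mathcal Q$ with $x=a_0$. This step lowers the distance, and it either raises $t_B(a_0)$ or ends the stage. If $b=\pi_{\mathcal Q}(a)$, end the stage by moving to a front face containing $b$.

The stage has at most $p-1$ steps in $\mathcal P$ and at most $n-q$ steps in $\mathcal Q$.

*Stage 3.* Both faces are now front faces, and we apply Theorem 1.

Only the last steps of Stages 1 and 2 can leave the distance unchanged. The total number of steps is at most

$$(m-p)+(p-1)+(n-q)+(p+q-2)=m+n+p-3\le2m+n-4.$$

Interchanging the polyhedra if $n<m$ gives the first assertion.

For the second assertion we may assume, by symmetry, that $A_0$ is a front face. Stage 1 is then empty. As long as $A=A_0$, (2) gives $(a_0-a)\cdot w\le0$, so Stage 2 contains no $\mathcal P$-step. The faces left in Stage 2 are distinct back faces, while Stage 3 uses only front faces. The descent is therefore non-revisiting, with at most $(n-q)+(p+q-2)\le m+n-3$ steps. □

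Thus, from a reciprocally visible pair, the projection steps of QLDPA can in principle always be avoided, provided that the descent may leave $RV$.

## 3. The randomized descent algorithm

The descents of Section 2 are steered by the solution, so they do not constitute an algorithm. We now describe the *randomized descent algorithm* (RDA). It needs neither the solution nor a separating direction, and it examines only the current faces and their neighbours.

To remove the false local minima, we modify the objective. Let $H_F=\{x:\ell_F(x)\ge0\}$, and define the *visible distance*

$$\delta(A,B)=d(A\cap H_B,\ B\cap H_A),\tag{5}$$

with $\delta(A,B)=\infty$ if either set is empty. Then $\delta(A,B)\ge d(A,B)$, with equality exactly when $(A,B)\in RV$. In $R^3$, (5) is still a distance between two convex polygons, possibly degenerate.

A pair with finite $\delta$ is easy to obtain: take faces crossed by a segment joining interior points of the two polyhedra.

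Put

$$r(A)=\min_{B}\delta(A,B),\qquad r(B)=\min_{A}\delta(A,B).$$

We shall use the following observation. Let $x\in\mathcal P\cap H_B$ and $y\in B$, and let $c$ be the first point of $\mathcal P$ on the segment from $y$ to $x$. (This first-point map also appears in Llanas et al., 2003.) Then $c\in H_B$, and $c$ lies in a face $A'$ visible from $y$. Consequently

$$\delta(A',B)\le|y-c|\le|y-x|.\tag{6}$$

LEMMA 4. *If $r(B)<\delta(A,B)<\infty$, then some $\mathcal P$-step lowers $\delta$. If $r(A)<\delta(A,B)<\infty$, then some $\mathcal Q$-step does.*

*Proof.* We prove the first statement. Let the points $(a,b)$ attain $\delta(A,B)$, and let $(a',b')$ attain $r(B)$. For $0<t\le1$ put

$$x_t=a+t(a'-a)\in\mathcal P\cap H_B,\qquad y_t=b+t(b'-b)\in B.$$

By convexity, $|y_t-x_t|<|b-a|$. By (6), there are a face $A_t$ and a point $c_t\in A_t\cap[x_t,y_t]$ with $\delta(A_t,B)<\delta(A,B)$.

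Choose a sequence $t\to0$ along which $A_t$ is a fixed face $A'$ and $c_t$ converges to a point $c\in A'\cap[a,b]$. Since $\ell_A\ge0$ on $[a,b]$ and $c\in\mathcal P$, we have $c\in A$. Hence $A'$ is a neighbour of $A$. □

Call a pair with finite $\delta$ *stationary* if no step lowers $\delta$. By Lemma 4, this means that $\delta(A,B)=r(A)=r(B)$. The next lemma handles the stationary pairs that do not yet give the solution.

LEMMA 5. *Let $(a,b)$ attain $\delta(A,B)<\infty$. There are faces $A^\circ\ni a$ and $B^\circ\ni b$ with $\ell_{A^\circ}(b)>0$ and $\ell_{B^\circ}(a)>0$, and any such faces satisfy $\delta(A^\circ,B^\circ)\le\delta(A,B)$. If $a=\pi_{\mathcal P}(b)$ and $b=\pi_{\mathcal Q}(a)$, then $|b-a|=d(\mathcal P,\mathcal Q)$. Otherwise*

$$\min\{r(A^\circ),r(B^\circ)\}<\delta(A,B).$$

*Proof.* Both $\ell_A$ and $\ell_B$ are nonnegative on $[a,b]$, so $[a,b]\cap\mathcal P\subset A\cap H_B$. By minimality, $[a,b]\cap\mathcal P=\{a\}$, which gives $A^\circ$. The face $B^\circ$ is obtained symmetrically. The points $a$ and $b$ are admissible in (5) for $(A^\circ,B^\circ)$, which proves the first inequality.

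If both projection identities hold, (2) and Lemma 1 show that $|b-a|=d(\mathcal P,\mathcal Q)$. Otherwise suppose, by symmetry, that $a\ne\pi_{\mathcal P}(b)$. There are points $x\in\mathcal P$ arbitrarily close to $a$ with $|b-x|<|b-a|$. Those close enough to $a$ lie in $H_{B^\circ}$, and (6) gives $r(B^\circ)<|b-a|$. □

### 3.1. RANDOMIZED DESCENT ALGORITHM (RDA)

The input is a pair $(A,B)$ with $\delta(A,B)<\infty$. Initially $\mathcal P$ is the moving polyhedron. A *round* consists of the following three blocks.

```
I (Sweep)
  Let X(0) be the current face of the moving polyhedron.
  Keeping the other face fixed, make steps X(0), X(1), ..., X(l),
  each lowering δ, until no such step exists (possibly l = 0).

II (Cut)
  Toss a fair coin.
  if (heads or l = 0) then
      keep X(l)
  else
      keep X(J), with J uniform in {1, ..., l}
  endif

III (Test)
  if (the current pair (A,B) is stationary) then
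      let (a,b) attain δ(A,B)
      if (a = π_P(b) and b = π_Q(a)) print |b - a| and STOP
      exchange (A,B) for the pair (A°,B°) of Lemma 5
  endif
  Make the other polyhedron the moving one and go to I.
```

Any improving neighbour may be chosen in block I. The projection identities in block III depend only on the faces containing $a$ or $b$. We count every step of every sweep, including those discarded by the cut, and we count two steps for each exchange.

The analysis counts the faces that can still improve the objective, an idea taken from the study of randomized simplex methods (Kalai, 1992).

THEOREM 3. *Start RDA at a pair with visible distance $\delta_0<\infty$, for instance a reciprocally visible pair. Let $M\le m+n$ be the number of faces, of either polyhedron, within distance $\delta_0$ of the other polyhedron. Then RDA always stops and prints $d(\mathcal P,\mathcal Q)$, and its expected number of steps is at most $9M$.*

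*Proof.* Call the value of $\delta$ at the pair kept the *level*. The level never increases, and it decreases in every round with $l\ge1$. From a pair that is not stationary, one of the next two sweeps has $l\ge1$. By Lemma 5, an exchange either lowers the level or produces a pair that is not stationary. Hence the number of rounds is bounded, and Lemma 5 shows that the output is correct.

It also follows that the exchanges occur at distinct levels. Both faces of a stationary pair have $r$ equal to the level, so different exchanges start from different faces. All these faces are counted by $M$. Thus the exchanges cost at most $M$ steps.

It remains to bound the sweeps. Regard the coins as an infinite independent sequence, and let $X_1,\dots,X_{l_i}$ be the faces entered in sweep $i$. They are distinct. If $l_i\ge1$, coin $i$ is tails and coin $i+1$ is heads, put

$$C_i=\{X_j:\ 1\le j\le l_i,\ r(X_j)\ge r(X_J)\}.$$

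Otherwise put $C_i=\emptyset$.

We claim that no face of $C_i$ is entered in a later sweep. Sweep $i+1$, if it takes place, is on the other polyhedron. Moreover, the level is at most $r(X_J)$ by the end of round $i+1$:

- If the pair kept in block II of round $i$ is stationary, its level is already $r(X_J)$.
- Otherwise sweep $i+1$ holds $X_J$ fixed and its last face is kept. By Lemma 4 it reaches the level $r(X_J)$.

Every face $X$ entered in a subsequent sweep therefore has $r(X)<r(X_J)$. This proves the claim.

The sets $C_i$ are thus disjoint, and they consist of faces counted by $M$. Hence

$$\sum_i|C_i|\le M.\tag{7}$$

Now condition on everything up to the end of sweep $i$, and suppose that $l_i\ge1$. The two coins have the required values with probability $1/4$. For uniform $J$, the expected number of indices $j$ with $r(X_j)\ge r(X_J)$ is at least $(l_i+1)/2$. So the conditional expectation of $|C_i|$ is at least $l_i/8$. By (7), the expectation of $\sum_il_i$ is at most $8M$. Adding the exchanges gives $9M$. □

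## 4. Worst-case examples

Both examples lie in $R^3$, with coordinates $(u,s,z)$. The separating direction is a small perturbation of $(0,0,1)$.

### 4.1. SHARPNESS OF THE LINEAR BOUND

PROPOSITION 1. *For all $m,n\ge4$ there are two polyhedra with $m$ and $n$ faces, and a pair of front faces, from which every descent to an optimal pair has at least $m+n-8$ steps.*

*Proof.* Let $\varphi$ and $\psi$ be convex piecewise linear functions on $R$ with $m-2$ and $n-2$ pieces. Let each have its last breakpoint at $0$, vanish there and be positive elsewhere. For large $\rho$, put

$$\mathcal P=\{|u|-\rho\le z\le-\varphi(s)\},\qquad \mathcal Q=\{1+\psi(u)\le z\le1+\rho-|s|\}.$$

Start at the faces given by the first pieces of $\varphi$ and $\psi$. Their distance has a bound $D$ independent of large $\rho$.

If $(u,s,z)\in\mathcal P$ is within $D$ of $(u',s',z')\in\mathcal Q$, then $\psi(u')\le D$, $|u-u'|\le D$ and $z\ge1-D$. So $|u|-z$ is bounded independently of $\rho$. For large $\rho$, the descent therefore cannot use the two lower faces of $\mathcal P$. Likewise it cannot use the two upper faces of $\mathcal Q$.

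The remaining faces are neighbours only when they come from consecutive pieces. The unique nearest points, $(0,0,0)$ and $(0,0,1)$, lie only on the last two pieces. At least $(m-4)+(n-4)$ steps are needed. □

### 4.2. QUADRATIC DESCENTS

We consider strict descents, continued until no step lowers the distance, of two types.

(i) Every maximal run of consecutive $\mathcal Q$-steps begins at a pair where no $\mathcal P$-step lowers the distance.

(ii) Every step lowers the distance as much as possible (steepest descent).

THEOREM 4. *For every integer $\kappa\ge1$ there are two disjoint convex polyhedra in $R^3$, with at most $8\kappa+8$ faces each, and a reciprocally visible pair of front faces from which every descent of type (i) or (ii) has at least $4\kappa^2$ steps. Started at this pair, QLDPA makes at least $4\kappa^2$ descent steps and no projection step, whatever the order in which it scans the neighbours of a face.*

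The polyhedron $\mathcal Q$ will carry a zigzag valley, in the spirit of Klee and Minty (1972). The valley passes $\kappa$ times over the same $4\kappa$ narrow faces of $\mathcal P$.

*Proof.* Put $\mu=4\kappa$, $\theta=1/(5\mu)$ and $L=2\kappa-1$.

*The valley.* Let $u_0=0$ and $u_k-u_{k-1}=(5/\theta)^k$ for $1\le k\le L$. Define the *columns*

$$I_0=(-\infty,u_0],\qquad I_k=[u_{k-1},u_k]\quad(1\le k\le L),\qquad I_{L+1}=[u_L,\infty).$$

Let $\gamma$ and $h$ be the continuous functions, affine on each column, determined as follows.

- $\gamma=-1$ on $I_0$. It is constant on even columns, and on odd columns it passes alternately from $-1$ to $1$ and from $1$ to $-1$.
- $h(u_L)=0$, and $h$ has slope $-1$ on $I_0$ and slope $1$ on $I_{L+1}$. For $1\le k\le L$, it drops across $I_k$ by $2+\theta$ if $k$ is odd and by $\theta$ if $k$ is even.

Each of $h+\gamma$ and $h-\gamma$ drops by $\theta$ or by $4+\theta$ across each bounded column. The widths grow by the factor $5/\theta$, so both functions have strictly increasing slopes. Hence

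$$g(u,s)=h(u)+|s-\gamma(u)|=\max\{h-\gamma+s,\ h+\gamma-s\}$$

is convex, nonnegative and coercive. Its *cells* (maximal regions of linearity) are two over each column, separated by the *valley* $s=\gamma(u)$. There are $4\kappa+2$ of them.

On either cell over $I_k$, $1\le k\le L$, the unique minimizer of $g$ is $v_k=(u_k,\gamma(u_k))$. Over $I_{L+1}$ it is $v_L$.

*The strips.* Put $s_j=-1/2+j/\mu$ for $0\le j\le\mu$. Let $\varphi$ be the piecewise linear interpolant of $s^2$ at these nodes, extended by its first and last pieces. Let $\eta=\theta h/h(u_0)$ on $(-\infty,u_L]$ and $\eta=0$ on $I_{L+1}$. The function

$$f(u,s)=\max\{\varphi(s),\ 2|s|-3/4+\eta(u)\}$$

is convex and nonnegative. It has $8\kappa+2$ cells: the *strips* $S_j\subset\{s_{j-1}\le s\le s_j\}$ for $1\le j\le\mu$, and two *outer cells* $O_k^+$ and $O_k^-$ over each column $I_k$, labelled by the sign of $s$.

For $u\ge u_0$ we have $0\le\eta\le\theta$. Since $|\varphi'|<1$, the boundary between strips and outer cells then lies in $1/2-\theta\le|s|\le1/2$. Consequently, a chain of neighbouring cells that avoids $O_0^\pm$ and joins outer cells of opposite signs contains all $\mu$ strips.

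*The polyhedra.* Consider first the unbounded polyhedra

$$\{z\le-\varepsilon^2f(u,s)\}\qquad\text{and}\qquad\{z\ge1+\varepsilon g(u,s)\},$$

and name their faces after the corresponding cells. Let $\omega(A,B)$ be the minimum of $g$ on the intersection of the two cells, or $\infty$ if the cells are disjoint. Then

$$\lim_{\varepsilon\to0}\frac{d(A,B)-1}{\varepsilon}=\omega(A,B).\tag{8}$$

For the upper bound in (8), take the vertical segment over a minimizer. For the lower bound, suppose that the quotient is at most $C$ along a sequence $\varepsilon\to0$, and let $x$ and $y$ be the horizontal projections of the nearest points. Then $g(y)\le C$ and $|x-y|^2\le d(A,B)^2-1\to0$. By coercivity, the points $y$ have a cluster point. It lies in both cells and satisfies $g\le C$. This proves (8).

When $\omega(A,B)<\infty$, the difference $b-a$ of the nearest points tends to $(0,0,1)$, as do $n_A$ and $-n_B$. We can therefore fix $\varepsilon$ so small that all pairs with finite $\omega$ are reciprocally visible, and

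$$\omega(A,B)<\omega(A',B')\ \Longrightarrow\ d(A,B)<d(A',B').\tag{9}$$

The initial pair consists of $O_1^-$ and either cell of $g$ over $I_1$. Let $D$ be its distance. Since $g$ is coercive, the pairs of points of the two polyhedra at distance at most $D$ form a bounded set. Define $\mathcal P$ and $\mathcal Q$ by intersecting with a cube that contains all these points in its interior, and is large enough to preserve all faces and neighbour relations.

Each polyhedron has at most $8\kappa+8$ faces. The pairs at distance at most $D$ and their distances are unchanged, and no descent uses a face of the cube. All the faces used are thus front faces. By Theorem 1, the descents under consideration end at an optimal pair, whose cells contain $v_L$ by (9).

By (9), $\omega$ never increases along a descent. Initially $\omega<h(u_0)$, so the descent uses neither $O_0^\pm$ nor the cells of $g$ over $I_0$.

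*Descents of type (i).* Call a pair of the descent *resting* if no $\mathcal P$-step lowers its distance. Let $(A,B)$ be resting, with $B$ over $I_k$. By Corollary 1 and (9), the cell $A$ contains the minimizer of $g$ on $B$. So $A$ is an outer cell of index at most $k+1$. Its sign is $+$ for $k\in\{1,2\}$, $-$ for $k\in\{3,4\}$, and so on.

During the next run of $\mathcal Q$-steps $\omega$ stays finite, so the run ends over a column of index at most $k+2$. The first resting pair has $k=1$, and the last has $k\ge L$. Resting pairs therefore occur successively in each of the $\kappa$ blocks

$$\{1,2\},\ \{3,4\},\ \dots,\ \{L,L+1\}.$$

As the descent starts at $O_1^-$, it crosses all the strips $\kappa$ times. This takes at least $\kappa\mu=4\kappa^2$ steps.

Every pair at distance at most $D$ is reciprocally visible, so QLDPA never projects. It makes a $\mathcal Q$-step only after finding no improving $\mathcal P$-step. Hence it performs a descent of type (i).

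*Descents of type (ii).* Let $k$ be odd, and suppose that $\gamma$ rises on $I_k$. The other case is the mirror image under $s\mapsto-s$. Put $\lambda=(h+\gamma)(u_{k-1})$. Then

$$g\ge\lambda-s-2\theta\ \text{ over }I_0\cup\dots\cup I_{k+1},\qquad g\le\lambda-s\ \text{ on the valley over }I_k.\tag{10}$$

Write $S_0=O_k^-$, and suppose that the current pair is $(S_j,B)$, with $0\le j\le\mu$ and $B$ over $I_k$. Call a step *forward* if it replaces $S_j$ by $S_{j+1}$ or, when $j=\mu$, by an outer cell of sign $+$.

For $j<\mu$, the cell $S_{j+1}$ contains the valley point over $I_k$ with $s=s_{j+1}-\theta=s_j+4\theta$. For $j=\mu$, the cell $O_k^+$ contains $v_k$. By (10), some forward step therefore gives

$$\omega\le\lambda-s_j-4\theta.$$

In the current pair, and after any other step that a descent could take, the first cell lies in $s\le s_j+\theta$ and the second lies over a column of index at most $k+1$. For these pairs (10) gives

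$$\omega\ge\lambda-s_j-3\theta.$$

By (9), the steepest step is forward. So the descent crosses the remaining strips one by one and reaches $O_k^+$ or $O_{k+1}^+$, with $\omega=g(v_k)\le\lambda-1$.

Suppose now that $k<L$. While $A$ remains an outer cell, the column indices of $A$ and $B$ differ by at most one, because $\omega$ is finite. A step changes only one index, by at most one, so neither index can exceed $k+2$ before both equal $k+2$. If $A$ returns to the strips before that moment, it enters $S_\mu$. Then $B$ must lie over $I_{k+2}$, since otherwise (10) gives $\omega\ge\lambda-1/2-2\theta>\lambda-1$.

The final cells contain $v_L$, so one of these two events occurs. The descent thus reaches $(O_{k+2}^+,B)$ or $(S_\mu,B)$ with $B$ over $I_{k+2}$. These are the mirror images, for the column $k+2$, of the cases $j=0$ and $j=1$ above. By induction, each of the $\kappa$ odd columns costs at least $\mu$ steps. □

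In this example $\delta=d$ on all pairs at distance at most $D$. If its coin always showed heads, RDA would perform a descent of type (i). The cut in block II therefore cannot be omitted from Theorem 3.

The bounds are collected in the following table.

| Method | Initial pair | Number of steps |
|---|---|---|
| Shortest strict descent | front faces | at most $m+n-4$; at least $m+n-8$ in the worst case |
| Shortest descent | $RV$ | at most $m+n+\min(m,n)-4$ |
| RDA (descent of $\delta$) | finite $\delta$ | at most $9(m+n)$ in expectation |
| QLDPA, steepest descent | $RV$ front faces | at least $4\kappa^2$ in the worst case, for $m,n\le8\kappa+8$ |

## 5. Conclusion

Problem (1) has $mn$ states and can have false local minima. Nevertheless, for disjoint polyhedra in any dimension:

- Every pair of front faces has a strict, non-revisiting descent to the global minimum.
- Every reciprocally visible pair has a descent of linear length to the global minimum.
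- A local algorithm achieves a linear expected number of steps by descending the visible distance and cutting its sweeps at random.

For QLDPA and steepest descent, the quadratic bound on the number of descent steps has the correct order already in $R^3$.

We have not determined whether a non-revisiting descent exists from every reciprocally visible pair. Theorem 2 leaves open the case in which both faces are back faces for every separating direction. There our construction may visit a front face of one polyhedron twice.

## References

Aldous, D. (1983), Minimization algorithms and random walk on the $d$-cube, *Annals of Probability* 11, 403–413.

Bruggesser, H. and Mani, P. (1971), Shellable decompositions of cells and spheres, *Mathematica Scandinavica* 29, 197–205.

Chazelle, B., Liu, D. and Magen, A. (2005), Sublinear geometric algorithms, *SIAM Journal on Computing* 35, 627–646.

Dobkin, D.P. and Kirkpatrick, D.G. (1985), A linear algorithm for determining the separation of convex polyhedra, *Journal of Algorithms* 6, 381–392.

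Edelsbrunner, H. (1990), An acyclicity theorem for cell complexes in $d$ dimensions, *Combinatorica* 10, 251–260.

Gärtner, B., Morris, W.D. and Rüst, L. (2008), Unique sink orientations of grids, *Algorithmica* 51, 200–235.

Kalai, G. (1992), A subexponential randomized simplex algorithm, *Proc. 24th ACM Symposium on Theory of Computing*, pp. 475–482.

Klee, V. and Minty, G.J. (1972), How good is the simplex algorithm?, In: Shisha, O. (ed.), *Inequalities III*, Academic Press, New York, pp. 159–175.

Lin, M.C. and Canny, J.F. (1991), A fast algorithm for incremental distance calculation, *Proc. IEEE International Conference on Robotics and Automation*, pp. 1008–1014.

Llanas, B., Fernández de Sevilla, M. and Feliú, V. (2003), Minimum distance between the faces of two convex polyhedra: A sufficient condition, *Journal of Global Optimization* 26, 361–385.

Mirtich, B. (1998), V-Clip: Fast and robust polyhedral collision detection, *ACM Transactions on Graphics* 17, 177–208.

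Santos, F. (2012), A counterexample to the Hirsch conjecture, *Annals of Mathematics* 176, 383–412.

Sun, X., Zhang, J. and Zhang, Z. (2017), A linear algorithm for finding the sink of unique sink orientations on grids, arXiv:1709.08436.

Todd, M.J. (1980), The monotonic bounded Hirsch conjecture is false for dimension at least 4, *Mathematics of Operations Research* 5, 599–601.
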